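# The Price of Speed in Misspecified Linear Top-$m$ Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computation needed to identify, with fixed confidence, the $m$ best of $K$ Gaussian arms whose means are linear in known features up to an error $\varepsilon$. The algorithm of Réda, Tirinzoni and Degenne solves $m(K-m)$ convex programs per round. We first show that this product cannot be avoided. Under the randomized Orthogonal Vectors conjecture, and for $m$ polynomial in $K$, every correct algorithm needs either $Km^{1-o(1)}$ time or $m^{1-o(1)}$ samples on some instances where $K^{o(1)}$ samples suffice. We then locate this barrier exactly. Fix a dyadic $\varepsilon\in(0,1]$. Consider exactly linear instances with gap at least $\varepsilon$ whose dimension, feature precision, means, and characteristic time at misspecification level $r$ are all $K^{o(1)}$. The lower bound holds on these instances for every $r\in[\varepsilon,2\varepsilon)$, whereas for $r\ge2\varepsilon$ a new algorithm uses $K^{o(1)}$ samples and $K^{1+o(1)}$ time. If the instances deviate from linearity by at most a known dyadic $\rho\le\varepsilon$, the critical level is $2\varepsilon+3\rho$. For algorithms that read the features as a stream with few passes and little memory, the same threshold holds with no complexity assumption.

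## 1 Introduction

In fixed-confidence Top-$m$ identification, a learner samples $K$ arms until it can name the $m$ with the largest means, with error probability at most $\delta$. When the means are linear in known $d$-dimensional features, most arms may never need to be sampled. This makes large catalogues of items or drugs statistically manageable. Such catalogues also call for a running time that is nearly linear in $K$.

Réda, Tirinzoni and Degenne [15] studied this problem when linearity holds only up to a known error $\varepsilon$. They wrote the set of alternative models as a union of $m(K-m)$ convex pieces, one for each pair of a top arm and another arm. From this decomposition they obtained a tractable lower bound and an algorithm, MisLid, that matches it as $\delta\to0$.

MisLid solves a convex program for every piece in every round, which is quadratic in $K$ when $m$ is large. Its authors name this cost as the main limitation of the method, and ask for simpler approximations of the alternative set with guarantees [15, Section 6]. We determine how far such an improvement can go.

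**Contributions.** Let $T_r(\mu)$ be the characteristic time of the instance $\mu$ when a misspecification of $r$ is allowed. The learner must be correct at level $\varepsilon\le1$. We measure its costs on instances whose actual misspecification is at most a given $\rho\le\varepsilon$.

1. Under the Orthogonal Vectors conjecture, and for $m$ polynomial in $K$, no algorithm has both $Km^{1-\Omega(1)}$ time and $m^{1-\Omega(1)}$ samples. This holds even when $d$ and $T_r(\mu)$ are $K^{o(1)}$, for any fixed $r\in[\varepsilon,2\varepsilon+3\rho)$ (Theorem 1). Checking all pairs solves the hard instances with $K^{o(1)}$ samples (Proposition 1).
2. For the same range of $r$, we prove an unconditional lower bound for streaming algorithms (Theorem 2).
3. We design FastLid, which solves $O(K)$ small linear programs per round. For any fixed $r>2\varepsilon+3\rho$, it uses $\widetilde O(d^3(1+T_r(\mu)+\Delta^{-2}))$ samples, where $\Delta$ is the gap (Theorem 3). The threshold $2\varepsilon+3\rho$ is therefore exact (Corollary 1).
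4. On exactly linear instances, a variant that checks all pairs has the same guarantee with $r=\varepsilon$ (Theorem 4). In this sense, near-linear time costs a doubling of the misspecification level.

**Related work.** The closest attempt to reduce the cost of the decomposition is due to Tirinzoni and Degenne [17]. They discard pieces of the alternative set during the run, but still examine each piece of the returned answer at least once. Indices for single arms and for pairs of arms were both considered in [14], for well-specified models. Further guarantees for pure exploration under misspecification appear in [7, 13, 20]. The lower bounds of [8, 12] hide a good arm by means of nearly orthogonal features, and those of [18] capture the cost of finding informative arms. Our construction uses both ideas, but those bounds are statistical and apply equally to slow algorithms. We know of no earlier lower bound on time or memory for misspecified Top-$m$ identification.

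Our reduction follows the distributed PCP method [2, 16], with the protocol of Aaronson and Wigderson [1]. The new ingredient is the bandit instance that encodes the protocol and gives the exact constant. Our algorithm combines the midpoint argument of LUCB [9] with online set cover [3], reweighting in spaces of bounded VC dimension [6], and the idea of precision sampling [4].

## 2 Setting

Arm $k\in[K]$ has a known feature $\phi_k\in\mathbb Q^d$ and gives independent rewards $\mathcal N(\mu_k,1)$. The features span $\mathbb R^d$ and form the rows of a matrix $A$. For $r\ge0$, let
$$\mathcal M_r=\{A\theta+\eta:\ \theta\in\mathbb R^d,\ \|\eta\|_\infty\le r\}.$$
As in the implementation of [15], we impose no prior bound on the means. Our lower bounds only use means bounded by a constant, so they also hold under a large enough constant bound.

Let $1\le m<K$, and let $\Delta$ be the difference between the $m$-th and $(m+1)$-th largest means. We only consider instances with $\Delta>0$, and write $S^\star$ for the top set. An algorithm is **$\delta$-correct on $\mathcal M_\varepsilon$** if, for every $A$, $m$ and such $\mu\in\mathcal M_\varepsilon$, it stops almost surely and returns $S^\star$ with probability at least $1-\delta$. Its number of samples is $\tau$.

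Write $\|x\|_n^2=\sum_kn_kx_k^2$. For $\mu\in\mathcal M_r$, the alternative set and the characteristic time are defined by
$$\Lambda_r=\{\lambda\in\mathcal M_r:\ \lambda_i<\lambda_j\text{ for some }i\in S^\star,\ j\notin S^\star\},\qquad 
\frac1{T_r(\mu)}=\max_\omega\inf_{\lambda\in\Lambda_r}\frac12\|\mu-\lambda\|^2_\omega,$$
where $\omega$ ranges over distributions on $[K]$. The time $T_r(\mu)$ is nondecreasing in $r$. The lower bound of [15] reads $\mathbb E_\mu[\tau]\ge T_\varepsilon(\mu)\log(1/(2.4\delta))$ for $\delta\le1/2$.

Algorithms run on a randomized word RAM. A pull takes unit time, plus unit time for each binary digit of the reward that the algorithm chooses to read at that moment.

**Definition 1 (Easy instances).** Fix $0\le\rho\le\varepsilon$ with $\varepsilon>0$, and let $\ell(K)=\exp((\log\log K)^4)=K^{o(1)}$. For $r\ge\varepsilon$, an instance $(A,m,\mu)$ is *$r$-easy* if:

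- $\mu\in\mathcal M_\rho$ and $\Delta\ge\varepsilon$;
- $T_r(\mu)$, $d$, $\|\mu\|_\infty$ and the bit length of each entry of $A$ are at most $\ell(K)$.

A larger $r$ makes this promise stronger. Correctness is always required on all of $\mathcal M_\varepsilon$.

## 3 Computational lower bound for misspecified Top-$m$ identification

Throughout this section, we fix dyadic rationals $0\le\rho\le\varepsilon\le1$ with $\varepsilon>0$, and a level
$$\varepsilon\le r<2\varepsilon+3\rho .$$
Implicit constants may depend on these three numbers. The following conjecture is implied by the Strong Exponential Time Hypothesis for randomized algorithms [19].

**Conjecture 1 (Orthogonal Vectors).** For every $\kappa>0$, there is $c$ for which the following problem has no bounded-error algorithm running in time $O(n^{2-\kappa})$: given two sets of $n$ vectors in $\{0,1\}^{\lceil c\log n\rceil}$, decide whether a vector of the first is orthogonal to a vector of the second.

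**Theorem 1.** *Assume Conjecture 1, and let $\alpha\in(0,1]$ and $\beta\in(0,1)$. No algorithm that is $1/10$-correct on $\mathcal M_\varepsilon$ satisfies both*
$$\mathbb E_\mu[\tau]\le m^{1-\beta}\qquad\text{and}\qquad\mathbb E_\mu[\mathrm{time}]\le Km^{1-\beta}$$
*on all $r$-easy instances with $K$ large enough and $K^\alpha/\ell(K)\le m\le K^\alpha$.*

All proofs for this section are in Appendix A. We now describe the hard instances. Set
$$\sigma=\varepsilon+\rho,\qquad h=\tfrac12\min\{\varepsilon,\ 2\varepsilon+3\rho-r\},\qquad a=\lceil25\varepsilon/h\rceil,\qquad D=2a\sigma-\varepsilon .$$

A *matching problem* consists of two sets of words $U,V\subseteq\Sigma^q$ and, for each position $b\in[q]$, a set $P_b\subseteq\Sigma^2$ of accepted pairs of letters. A pair $(u,v)\in U\times V$ is a *match* if $(u_b,v_b)\in P_b$ for all $b$. We require two properties.

- **(P1)** Two distinct words of $U$ agree in at most $q/(2a)$ positions, and likewise for $V$.
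- **(P2)** A pair that is not a match is accepted in at most $q/(2a)$ positions.

The associated bandit has $m=|U|+1$ and $d=1+2q|\Sigma|$. Denote the canonical basis of $\mathbb R^d$ by $e_0$, $e_{b,\xi}$ and $f_{b,\xi}$, for $b\in[q]$ and $\xi\in\Sigma$. The set of *probes* is
$$\Psi=\{e_{b,\xi}\}\cup\{f_{b,\xi}\}\cup\{e_{b,\xi}+f_{b,\xi'}:\ (\xi,\xi')\notin P_b\}.$$

| Arms | Feature | Mean under $\mu^0$ |
|---|---|---|
| one pivot | $e_0$ | $D$ |
| one for each $u\in U$ | $e_0+\frac aq\sum_be_{b,u_b}$ | $D$ |
| one for each $v\in V$ | $-\frac aq\sum_bf_{b,v_b}$ | $0$ |
| $m$ copies of each $\psi\in\Psi$ | $\psi$ | $-\rho$ |

For $t\in[m]$, let $\mu^t$ equal $\mu^0$, except that the $t$-th copy of every probe has mean $+\rho$. Each of these vectors lies in $\mathcal M_\rho$, with parameter $De_0$. Each has top set $S=\{\text{pivot}\}\cup U$ and gap at least $\varepsilon$. For $\rho=0$ they coincide and are exactly linear. Note that $|\Psi|+1\le d^2$.

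**Lemma 1.** *If there is no match, then $T_r(\mu^t)\le2d^2/h^2$ for every $t\in[m]$.*

**Lemma 2.** *If $(u,v)$ is a match, then some $\lambda\in\mathcal M_\varepsilon$ with a positive gap agrees with $\mu^0$ outside the arms $u,v$ and has a top set different from $S$.*

The answer $S$ is easy to guess, and the difficulty lies in deciding when to stop. A learner that stops after few samples has in effect checked that no two unsampled arms match. Given time to examine all pairs, it can do so.

**Proposition 1.** *There is an algorithm that is $1/10$-correct on $\mathcal M_\varepsilon$ and has the following costs on every instance $\mu^t$ without a match: $O(d^2\log K)$ expected samples and $mK\operatorname{poly}(d,\log K)$ expected time.*

### 3.1 Saving memory is impossible as well

A *streaming algorithm* reads the rows of $A$ in a fixed order, in one or more passes. It may pull any arm at any time, and it writes its answer on a write-only tape. Its *streaming cost* is the number of passes multiplied by its peak memory in bits. Its running time is unrestricted.

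**Theorem 2.** *There is $c>0$ such that the following holds for every large enough $m$ and every streaming algorithm that is $1/10$-correct on $\mathcal M_\varepsilon$. On some $r$-easy instance with $K=O(m\log^3m)$, $d=O(\log^2m)$ and $T_r(\mu)=O(\log^4m)$,*
$$\mathbb E_\mu[\tau]\ge cm/\log m\qquad\text{or}\qquad\mathbb E_\mu[\text{streaming cost}]\ge cm .$$

## 4 The FastLid algorithm

FastLid takes as input $A$, $m$, $\delta$ and rationals $0\le\rho\le\varepsilon\le1$. Its correctness does not depend on whether $\mu\in\mathcal M_\rho$. Section 4.1 describes the algorithm and Section 4.2 gives its guarantees.

### 4.1 Algorithm

The algorithm runs independent phases $p=1,2,\dots$, each with fresh samples. Phase $p$ uses the set of *items* $E=[K]\times\{0,\dots,p+1\}$ and the parameters
$$\sigma=\varepsilon+\rho,\qquad\delta_p=\frac{\delta}{4p^2},\qquad L=32\Big\lceil\log_2\frac{2|E|}{\delta_p}\Big\rceil,\qquad\Gamma=(d+3)\lceil\log_2(2|E|+1)\rceil,$$
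$$N_p=100\,d^2(p+2)\,4^p\,\lceil\log_2(8|E|4^{p+1})\rceil .$$

**Estimation.** To *buy* the item $(k,s)$ is to pull arm $k$ exactly $4^sL$ times and record a closed interval of length $2^{-s}$. The interval is centered at the average of these rewards, computed to precision $2^{-s-2}$. The items bought so far define two polyhedra:
$$\mathcal C=\{\lambda\in\mathcal M_\varepsilon:\ \text{each }\lambda_k\text{ lies in all intervals recorded for }k\},$$
$$\mathcal Z=\{x\in\mathcal M_\sigma:\ |x_k|\le2^{-s}\text{ for each bought }(k,s)\}.$$
The first is a confidence set. The second contains the possible estimation errors when $\mu\in\mathcal M_\rho$.

Call $x$ *regular* if there is $z\in\mathbb R^d$ such that, for all but at most two arms $l$,
$$x_l=\operatorname{sign}(\phi_l^\top z)\,(|\phi_l^\top z|-\sigma)_+ .\tag{1}$$
The right side is the point of $[\phi_l^\top z-\sigma,\ \phi_l^\top z+\sigma]$ closest to zero. Hence a maximizer of $x_i$, or of $x_i-x_j$, over $\mathcal Z$ can be made regular by resetting its other coordinates according to (1).

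**Initialization phase.** We use a 2-approximate barycentric spanner. This is a set of $d$ arms such that every feature is a combination of theirs with coefficients in $[-2,2]$. It can be found with $\operatorname{poly}(d)$ linear maximizations over the arms [5].

**Stopping rule.** The *threshold rule* computes the minimum $\underline\lambda_k$ and maximum $\overline\lambda_k$ of each coordinate over $\mathcal C$. Let $\hat S$ consist of the $m$ arms with the largest $\underline\lambda_k$, with ties broken by index. Let $i\in\hat S$ minimize $\underline\lambda_i$, and let $j\notin\hat S$ maximize $\overline\lambda_j$. If $\underline\lambda_i>\overline\lambda_j$, the rule returns $\hat S$. Otherwise it proposes two vectors: a regular maximizer of $x_i$ over $\mathcal Z$, and one of $x_j$.

The *pairwise rule* is given a candidate $\hat S$ in advance. It returns $\hat S$ if $\min_{\lambda\in\mathcal C}(\lambda_i-\lambda_j)>0$ for all $i\in\hat S$ and $j\notin\hat S$. Otherwise it picks a failing pair and proposes a regular maximizer of $x_i-x_j$ over $\mathcal Z$.

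**Sampling strategy.** The *range* of $x$ is $R(x)=\{(k,s)\in E:\ |x_k|>2^{-s}\}$. Buying any item of $R(x)$ removes $x$ from $\mathcal Z$. We keep a weight $\pi_e$ for each item, and raise the weights in the ranges of the proposed vectors. We write $\pi(R)=\sum_{e\in R}\pi_e$.

> **Algorithm 1:** $\mathrm{Phase}(p,\varepsilon,\text{rule})$
>
> 1. Set $\pi_{(k,s)}=4^{-s}/|E|$. Buy $(k,0)$ for each spanner arm $k$, and buy every other item $(k,s)$ with $K4^s\le4^p$.
> 2. Repeat for $N_p+1$ rounds:
>    - If $\mathcal C$ is empty, abort. Otherwise apply the rule. If it returns a set, return that set.
>    - Let $R$ be the union of the ranges of the proposed vectors. If $\pi(R)>4$, abort.
>    - Buy each $e=(k,s)\in R$ independently with probability $\min\{1,\Gamma4^{-s}\pi_e\}$.
>    - Multiply $\pi_e$ by $1+4^{-s}$ for each $e=(k,s)\in R$.
> 3. Abort.

**FastLid** runs $\mathrm{Phase}(p,\varepsilon,\text{threshold})$ for $p=1,2,\dots$ until a set is returned.

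The **pairwise variant** makes two further calls whenever that call aborts. It first runs $\mathrm{Phase}(p,\rho,\text{threshold})$, in which $\rho$ replaces $\varepsilon$ everywhere. If this gives a candidate, it runs $\mathrm{Phase}(p,\varepsilon,\text{pairwise})$ on that candidate, and stops if the candidate is returned.

### 4.2 Sample complexity and running time

For $\gamma\in(0,1]$, define
$$\overline T_{r,\gamma}=1+T_r(\mu)+(\gamma\Delta)^{-2}.$$
Below, "poly" denotes a fixed polynomial in $d$, $\overline T_{r,\gamma}$, $\log(K/\delta)$ and the largest bit length of an input number. The proofs are in Appendix B.

**Theorem 3.** *Let $0\le\rho\le\varepsilon\le1$. FastLid is $\delta$-correct on $\mathcal M_\varepsilon$. For every $\mu\in\mathcal M_\rho$ and $\gamma\in(0,1]$, with $r=2\varepsilon+3\rho+\gamma(\varepsilon+\rho)$,*
$$\mathbb E_\mu[\tau]\le C\,d^3\,\overline T_{r,\gamma}\,\log^3(K\overline T_{r,\gamma})\,\log(K\overline T_{r,\gamma}/\delta),\tag{2}$$
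*where $C$ is universal. The expected running time is at most $K\cdot\mathrm{poly}$. FastLid also has a streaming implementation with expected streaming cost at most $\mathrm{poly}$.*

For $\varepsilon=0$ we get $r=0$, so the barrier of Section 3 is caused by misspecification.

**Theorem 4.** *Let $0\le\rho\le\varepsilon\le1$. The pairwise variant is $\delta$-correct on $\mathcal M_\varepsilon$. For every $\mu\in\mathcal M_\rho$ and $\gamma\in(0,1]$, it satisfies (2) with $r=\max\{\varepsilon+2\rho,\ (5+2\gamma)\rho\}$. Its expected running time is at most $mK\cdot\mathrm{poly}$.*

For $\rho=0$ this level is $\varepsilon$. For every $\rho<\varepsilon$ and small $\gamma$, it is strictly below $2\varepsilon+3\rho$.

**Corollary 1 (Exact threshold).** *Fix dyadic $0\le\rho\le\varepsilon\le1$ with $\varepsilon>0$, and fix $r\ge\varepsilon$. Consider algorithms that are $1/10$-correct on $\mathcal M_\varepsilon$, and their worst expected costs over $r$-easy instances.*

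1. *Under Conjecture 1, $K^{o(1)}$ samples and $K^{1+o(1)}$ time are achievable together if and only if $r\ge2\varepsilon+3\rho$.*
2. *Unconditionally, $K^{o(1)}$ samples and $K^{o(1)}$ streaming cost are achievable together if and only if $r\ge2\varepsilon+3\rho$.*

## 5 Discussion

Under Conjecture 1, no cheap approximation of the alternative set can preserve the sample complexity of misspecified Top-$m$ identification, even up to a polynomial. A fast algorithm can instead compete with the characteristic time at a larger misspecification level. That level is $2\varepsilon$ on exactly linear instances and $5\varepsilon$ on the whole model. The experiments of [15] restrict the sampling rule to a few arms, and the authors note that doing the same in the stopping rule could break correctness. Our lower bound shows that this obstacle applies to every algorithm.

Some questions remain. We have not optimized the factor $d^3$, the logarithms or the additive gap term in (2), and FastLid does not aim at the optimal constant as $\delta\to0$. It also needs $\rho$ as an input, although $\rho=\varepsilon$ is always valid. Finally, our hard instances have growing dimension, so they leave room for faster algorithms when $d$ is constant.

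## Appendix A. Proofs of the lower bounds

### A.1 Proof of Lemma 1 and Proposition 1

Let $w=2\sigma-h$. The definitions give
$$r<5\varepsilon,\qquad w\le4\varepsilon,\qquad r-\rho+h\le w,\qquad\sigma+h\le w,\qquad D-aw=ah-\varepsilon\ge24\varepsilon .$$
Suppose that there is no match, and that $\theta$ satisfies
$$e_0^\top\theta\ge D-6\varepsilon,\qquad-w\le\psi^\top\theta\le7\varepsilon\quad\text{for all }\psi\in\Psi.\tag{3}$$
We claim that
$$(\phi_i-\phi_j)^\top\theta>10\varepsilon\qquad\text{for all }i\in S,\ j\notin S.\tag{4}$$

For $u\in U$ and $v\in V$, we have $\phi_u-\phi_v=e_0+\frac aq\sum_b(e_{b,u_b}+f_{b,v_b})$. The summand is a probe at a rejected position, and a sum of two probes at an accepted position. By (P2),
$$(\phi_u-\phi_v)^\top\theta\ge D-6\varepsilon-aw\Big(1+\frac1{2a}\Big)\ge16\varepsilon .$$
Every other pair $(i,j)$ contains at most one arm of $U\cup V$. Its difference is therefore at least $D-6\varepsilon-aw-7\varepsilon\ge11\varepsilon$. This proves (4).

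*Proof of Lemma 1.* Let $\lambda=A\theta+\eta$ with $\|\eta\|_\infty\le r$. Suppose that $\lambda$ is within $h$ of $\mu^t$ on the pivot and on the $t$-th copy of each probe. Then $e_0^\top\theta\ge D-h-r$ and $|\psi^\top\theta-\rho|\le h+r$, so (3) holds. Since $2r<10\varepsilon$, (4) shows that $\lambda\notin\Lambda_r$.

Every alternative thus differs from $\mu^t$ by more than $h$ on one of these arms, of which there are at most $d^2$. The uniform distribution on them gives $1/T_r(\mu^t)\ge h^2/(2d^2)$. ∎

*Proof of Proposition 1.* Select one arm for each distinct feature that is a basis vector or a sum of two basis vectors. There are at most $d^2$ such features. With $O(h^{-2}\log K)$ pulls of each selected arm, obtain intervals of length at most $h$ that all contain their means with probability at least $1-1/(20K^2)$.

Find a model in $\mathcal M_\varepsilon$ consistent with the intervals, and take its top set as a candidate. Using $m(K-m)$ linear programs, check whether every consistent model ranks this candidate strictly above the other arms. If so, return it. If either step fails, run uniform sampling with unstructured confidence intervals at risk $1/20$. This algorithm is $1/10$-correct.

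On $\mu^t$, suppose that the intervals are valid. Every consistent model then has $e_0^\top\theta\ge D-h-\varepsilon$ and $|\psi^\top\theta|\le\sigma+h\le w$. So (3) and (4) hold, and the check succeeds. Each program has size $\operatorname{poly}(d,\log K)$. The fallback costs $K\operatorname{polylog}K$ in expectation and is used with probability at most $K^{-2}$. ∎

### A.2 Proof of Lemma 2

Take
$$\theta=De_0-\sigma\sum_b(e_{b,u_b}+f_{b,v_b}).$$
Set $\lambda_u=\phi_u^\top\theta=a\sigma-\varepsilon$ and $\lambda_v=\phi_v^\top\theta=a\sigma$, and let $\lambda=\mu^0$ elsewhere. We check that $\|\lambda-A\theta\|_\infty\le\varepsilon$.

- The pivot has residual zero.
- Since $(u,v)$ is a match, no vector $e_{b,u_b}+f_{b,v_b}$ is a probe. Hence $\psi^\top\theta\in\{0,-\sigma\}$ for every probe, and both values are within $\varepsilon$ of $-\rho$.
- By (P1), every other arm of $U\cup V$ has a residual of magnitude at most $a\sigma/(2a)\le\varepsilon$.

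The top set of $\lambda$ is $(S\setminus\{u\})\cup\{v\}$, and its gap is $\varepsilon$. ∎

### A.3 Testing for a match

Call a run *clean* if it returns $S$ without pulling any arm that belongs to a match. In the next lemma, "cost" means either time or streaming cost.

**Lemma 3.** *Run on $\mu^0$ an algorithm that is $1/10$-correct on $\mathcal M_\varepsilon$.*

1. *If there is a match, the run is clean with probability at most $1/10$.*
2. *Suppose that there is no match, and that $\mathbb E_{\mu^t}[\tau]\le s\le m/100$ and $\mathbb E_{\mu^t}[\mathrm{cost}]\le B$ for all $t\in[m]$. Then with probability at least $6/10$, the run is clean, has $\tau\le10s$, and has cost at most $10B$.*

*Proof.* A clean run has the same probability under $\mu^0$ as under the model of Lemma 2, where it gives a wrong answer. This proves the first part.

For the second part, choose $t$ such that the run on $\mu^0$ pulls a $t$-th copy among its first $10s$ pulls with probability at most $10s/m\le1/10$. Such a $t$ exists by averaging. Couple the runs on $\mu^0$ and $\mu^t$ so that they agree until a $t$-th copy is pulled. Under $\mu^t$, correctness and Markov's inequality give the required event probability at least $7/10$. The coupling loses at most $1/10$. ∎

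### A.4 Proof of Theorem 1

Suppose that such an algorithm exists. Let $X,Y\subseteq\{0,1\}^{\lceil c\log n\rceil}$ be sets of size $n$, where $c$ is any constant and $n$ is large.

**Step 1. From vectors to words.** This step is the protocol of [1]. Pad each vector with zeros and arrange it in a table with $g=\lceil(\log\log n)^2\rceil$ rows and $H=\lceil\lceil c\log n\rceil/g\rceil$ columns. Choose a prime $q=O(\log n)$ larger than both $g$ and $4aH$.

For a vector $x$ and a row $l$, let $F_{x,l}$ be the polynomial over $\mathbb F_q$ of degree less than $H$ whose values at $1,\dots,H$ form that row. Encode $x$ as the word over $\Sigma=\mathbb F_q^g$ whose letter at position $b\in\mathbb F_q$ is $(F_{x,l}(b))_{l\le g}$. Distinct vectors give words that agree in fewer than $H$ positions, so (P1) holds.

Let $Q_{x,y}=\sum_lF_{x,l}F_{y,l}$. Since $q>g$, the vectors $x$ and $y$ are orthogonal exactly when $Q_{x,y}$ vanishes at $1,\dots,H$. There are $q^{H-1}=n^{o(1)}$ polynomials $Q$ of degree at most $2H-2$ that vanish at these points. For each of them, set
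$$P_b=\{(\xi,\xi'):\ \langle\xi,\xi'\rangle=Q(b)\}.$$
If $Q_{x,y}=Q$, the words of $x$ and $y$ match. Otherwise they are accepted in at most $2H-2\le q/(2a)$ positions, so (P2) holds.

**Step 2. From words to bandits.** Let $m=\lfloor n^\alpha\rfloor$, and cover $X$ by $O(n/m)$ subsets of size $m-1$. For each subset and each $Q$, form the matching problem in which $U$ encodes the subset and $V$ encodes $Y$. An orthogonal pair exists if and only if one of these problems has a match.

Each associated bandit has
$$d=1+2q^{g+1}=\exp(O((\log\log n)^3)),\qquad n\le K\le n(d^2+1).$$
Thus $K^\alpha/\ell(K)\le m\le K^\alpha$. When there is no match, Lemma 1 shows that all the instances $\mu^t$ are $r$-easy.

**Step 3. Simulation.** Build $A$ and simulate the algorithm on $\mu^0$. Halt it if it exceeds $10m^{1-\beta}$ pulls or $10Km^{1-\beta}$ steps. A standard Gaussian can be sampled exactly, digit by digit, in expected time linear in the number of digits read [11]. The means are dyadic constants, so the same holds for the rewards.

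Accept if the run finishes and is clean. To check the latter, compare each pulled word with all words on the other side, in time $m^{1-\beta}n^{1+o(1)}$. By Lemma 3, we accept with probability at least $6/10$ if there is no match, and at most $1/10$ if there is one. With $O(\log n)$ repetitions, we solve all the matching problems correctly with probability $1-o(1)$.

The total expected time is
$$\frac nm\cdot n^{1+o(1)}m^{1-\beta}=n^{2-\alpha\beta+o(1)}.$$
Truncating the computation gives a bounded-error algorithm with time $O(n^{2-\alpha\beta/2})$ for every $c$. This contradicts Conjecture 1. ∎

### A.5 Proof of Theorem 2

Alice and Bob hold $x,y\in\{0,1\}^{m-1}$. Deciding with bounded error whether $x_i=y_i=1$ for some $i$ requires $\Omega(m)$ bits of communication [10].

For each $i$, Alice forms the label $(i,1)$ if $x_i=1$, and $(i,0)$ otherwise. Bob forms $(i,1)$ if $y_i=1$, and $(i,2)$ otherwise. Let $H=\lceil\log_2(3m)\rceil$, and take a prime $q\in(2aH,4aH]$. Assign distinct polynomials of degree less than $H$ over $\Sigma=\mathbb F_q$ to the labels, and encode each label by the values of its polynomial.

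Let $U$ and $V$ be the words of Alice and Bob, and let each $P_b$ be equality. Then (P1) and (P2) hold, and a match exists exactly when $x$ and $y$ intersect. Here $d=O(\log^2m)$ and $|\Psi|=O(\log^3m)$. By Lemma 1, the instances $\mu^t$ without a match have all the properties in the theorem.

Suppose that the algorithm has expected sample size at most $s=cm/\log m$ and expected streaming cost at most $B=cm$ on all these instances. Both players know $\mu^0$ and $S$ as functions of the arm indices. They simulate the run on $\mu^0$, handing over the memory twice per pass. They reject if the memory states handed over exceed $20B$ bits in total, or if either player simulates more than $10s$ pulls.

If the run ends, each player checks that the output written on their side lies in $S$. They then exchange the indices and labels of the pulled arms of $U\cup V$, and check whether any belongs to a match. They accept if the run is clean.

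This uses $O(B+s\log m)=O(cm)$ bits. By Lemma 3, a constant number of repetitions solves the intersection problem. For small $c$, this is a contradiction. ∎

## Appendix B. Correctness and complexity analysis

### B.1 Restriction to a good event

Fix one call to Phase with index $p$. Let $\mathcal E_1$ be the event that every recorded interval contains the corresponding mean. No item is bought twice, because the range of a vector of $\mathcal Z$ contains no bought item. An average of $4^sL$ rewards deviates from its mean by more than $2^{-s-2}$ with probability at most $2e^{-L/32}$. Hence $\mathbb P(\mathcal E_1^c)\le\delta_p$.

Let $\mathcal E_2$ be the event that, at the start of every round, each range $R$ of a regular vector with $\pi(R)>2$ contains a bought item.

**Lemma 4.** $\mathbb P(\mathcal E_2^c)\le1/(2|E|+1)\le1/(4p)$.

*Proof.* For a vector satisfying (1) at all arms, the range is determined by the $2|E|$ affine inequalities $\pm\phi_k^\top z>\sigma+2^{-s}$. By the bound on the number of cells in a hyperplane arrangement, these have at most $\sum_{i\le d}\binom{2|E|}i\le(2|E|+1)^d$ truth patterns. Each of the two possible exceptional coordinates multiplies the count by at most $2|E|+1$. So regular vectors have at most $(2|E|+1)^{d+2}$ ranges.

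Fix one range $R$, and let $\pi^0$ be the initial weights, so that $\pi^0(R)\le1$. An item whose weight rises by $y$ is bought with probability $\min\{1,\Gamma y\}$. Since $(1-\Gamma y)_+e^{\Gamma y}\le1$, the process
$$\mathbf 1\{\text{no item of }R\text{ is bought}\}\,\exp\big(\Gamma(\pi(R)-\pi^0(R))\big)$$
is a nonnegative supermartingale with initial value at most $1$. It ever exceeds $e^\Gamma$ with probability at most $e^{-\Gamma}$, by Ville's inequality. A union bound over the ranges finishes the proof. ∎

### B.2 Sampling rule analysis

**Lemma 5.** *Let $n\in\mathbb R_+^K$ satisfy $\sum_kn_k\le4^p$. Suppose that $\mathcal E_2$ holds and $\mathcal C$ is never empty. Suppose also that, whenever the rule proposes vectors, one of them has $\|x\|_n^2\ge1$. Then the call returns a set.*

*Proof.* A proposed vector lies in $\mathcal Z$, so its range contains no bought item. On $\mathcal E_2$ that range has weight at most $2$. The call therefore never aborts because $\pi(R)>4$, and all weights stay at most $8$. It remains to bound the number of rounds.

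Let $x=Az+\eta\in\mathcal Z$ with $\|\eta\|_\infty\le\sigma\le2$. Each spanner arm has $|\phi_k^\top z|\le1+\sigma\le3$. Hence $\|x\|_\infty\le6d+2\le8d$.

Suppose that $\|x\|_n^2\ge1$. The coordinates with $|x_k|\le2^{-(p+1)}$ contribute at most $1/4$ to this sum. For any other coordinate, the least $s\ge0$ with $|x_k|>2^{-s}$ satisfies $x_k^2\le64d^24^{-s}$. Consequently,
$$100d^2\sum_{(k,s)\in R(x)}n_k4^{-s}\ \ge\ \frac{100}{64}\cdot\frac34\ \ge\ 1.\tag{5}$$

Consider the potential
$$\Phi=100d^2\sum_{(k,s)\in E}n_k\log_2\frac{\pi_{(k,s)}}{\pi^0_{(k,s)}} .$$
It starts at zero. Since $\log_2(1+y)\ge y$ on $[0,1]$, (5) shows that every completed round raises $\Phi$ by at least $1$. The bound $\pi_e\le8$ gives $\Phi\le N_p$. So the call cannot complete $N_p+1$ rounds. ∎

### B.3 Stopping rule analysis

Let $c$ be the midpoint of the $m$-th and $(m+1)$-th largest means. The next lemma is the argument of LUCB [9].

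**Lemma 6.** *If $\mu\in\mathcal C$ and the threshold rule does not return, then $c\in[\underline\lambda_k,\overline\lambda_k]$ for some $k\in\{i,j\}$.*

*Proof.* Suppose that neither interval contains $c$.

If $\underline\lambda_i>c$, all arms of $\hat S$ have means above $c$, so $\hat S=S^\star$ and $\mu_j<c$. Then $\overline\lambda_j<c$, and the rule would return.

Otherwise $\overline\lambda_i<c$. Then $\underline\lambda_j\le\underline\lambda_i<c$, so $\overline\lambda_j<c$. Arm $i$ and all $K-m$ arms outside $\hat S$ have means below $c$, which is impossible. ∎

For $r\ge\rho$ and $\mu\in\mathcal M_\rho$, let $n^r$ be $T_r(\mu)$ times an optimal distribution in the definition of $T_r(\mu)$. Then
$$\|\mu-\lambda\|^2_{n^r}\ge2\quad\text{whenever }\lambda\in\mathcal M_r\text{ and }\lambda_i\le\lambda_j\text{ for some }i\in S^\star,\ j\notin S^\star.\tag{6}$$
The case $\lambda_i=\lambda_j$ follows by considering $(1-t)\lambda-t\mu\in\Lambda_r$ and letting $t\downarrow0$. On $\mathcal E_1$, we also have $\mu\in\mathcal C$ and
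$$\pm(\lambda-\mu)\in\mathcal Z\qquad\text{for all }\lambda\in\mathcal C.\tag{7}$$

**Lemma 7.** *Let $\mu\in\mathcal M_\rho$, $\gamma\in(0,1]$ and $r=\rho+(2+\gamma)\sigma$. There is a deterministic $n\in\mathbb R_+^K$ with $\sum_kn_k\le72\,\overline T_{r,\gamma}$ such that, on $\mathcal E_1$, every proposal of the threshold rule includes a vector with $\|x\|_n^2\ge1$.*

*Proof.* Let $n$ be $\frac92n^r$, plus an extra $36/(\gamma\Delta)^2$ on each of the $m$-th and $(m+1)$-th best arms. Take $k$ from Lemma 6. By (7), the proposed maximizer $x$ of the $k$-th coordinate has $x_k\ge|\mu_k-c|$.

Suppose that $k\in S^\star$, and let $k'$ be the $(m+1)$-th best arm. If $|x_{k'}|\ge\gamma\Delta/6$, the extra mass gives $\|x\|_n^2\ge1$. Otherwise consider $\lambda=\mu-(2+\gamma)x\in\mathcal M_r$. Since $\mu_k-c\ge\Delta/2$,
$$\lambda_k\le c-(1+\gamma)(\mu_k-c)\le\mu_{k'}-\frac{\gamma\Delta}2<\lambda_{k'} .$$
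By (6), $9\|x\|_{n^r}^2\ge2$, so again $\|x\|_n^2\ge1$.

If $k\notin S^\star$, the symmetric argument applies with $\lambda=\mu+(2+\gamma)x$ and with $k'$ the $m$-th best arm. ∎

### B.4 Proof of Theorem 3

**Step 1. Correctness.** Let $\mu\in\mathcal M_\varepsilon$. On $\mathcal E_1$ we have $\mu\in\mathcal C$, so any returned set is $S^\star$. The total error probability is at most $\sum_p\delta_p\le\delta/2$.

For large $p$, the initialization gives every arm an interval shorter than $\Delta/2$. On $\mathcal E_1$ none of these intervals contains $c$, and the rule returns by Lemma 6. Hence the algorithm stops almost surely.

**Step 2. Number of phases.** Now let $\mu\in\mathcal M_\rho$, and let $p_0$ be the least $p$ with $4^p\ge72\overline T_{r,\gamma}$. By Lemmas 4, 5 and 7, a phase $p\ge p_0$ aborts with probability at most $\delta_p+1/(4p)\le1/(2p)$. Phases are independent, so phase $p_0+j$ is reached with probability at most $1/j!$.

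**Step 3. Samples.** The initialization uses at most $(d+2\cdot4^p)L$ pulls. Given the past, a round uses at most $\Gamma L\pi(R)\le4\Gamma L$ pulls in expectation. The expected number of pulls in phase $p$ is therefore
$$O(\Gamma LN_p)=O\big(d^3\,4^p\,p\,\log^2(K4^p)\,\log(Kp/\delta)\big).$$
This bound grows by a factor between $4$ and a universal constant from one phase to the next. Summing over phases with Step 2 gives (2).

**Step 4. Running time.** The conditional probabilities of all random purchases in a phase sum to at most $J=4\Gamma(N_p+1)$. Their number $Y$ thus satisfies $\mathbb E[e^{Y/J}]\le e^2$. So every fixed moment of the number of bought items is polynomial in $d$, $4^p$ and $\log K$.

Each optimization over $\mathcal C$ or $\mathcal Z$ concerns at most two coordinates. Any other arm with recorded intervals contributes two linear constraints on the parameter, and unsampled arms contribute none. Each optimization is therefore a linear program with at most $d+2$ variables and $O(1)$ constraints per bought item. It can be solved in polynomial time.

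A round solves $O(K)$ such programs, sorts $K$ numbers and updates at most $K(p+2)$ weights. Each weight has $O(pN_p+\log K)$ bits. The expected time of phase $p$ is thus $K$ times a polynomial in $d$, $4^p$, $\log(K/\delta)$ and the input precision. Summing with Step 2 gives $K\cdot\mathrm{poly}$.

**Step 5. Streaming.** Store the bought items with their features and intervals. For each vector proposed in the current phase, store only $z$ and its exceptional coordinates. When a row is read, this information determines its weights and its values $\underline\lambda_k,\overline\lambda_k$.

These values are rationals of polynomial bit length. The $m$-th largest $\underline\lambda_k$ can therefore be found by bisection, in polynomially many passes. The rest of a round takes $O(1)$ passes, and computing the spanner takes $\operatorname{poly}(d)$ passes. The moment bounds of Step 4 and the summation of Step 2 give expected streaming cost at most $\mathrm{poly}$. ∎

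### B.5 Proof of Theorem 4

Only the two calls at level $\varepsilon$ can produce the final answer, so the error probability is at most $2\sum_p\delta_p\le\delta$. The first call ensures almost sure termination, as in Step 1 above.

Let $\mu\in\mathcal M_\rho$ and $4^p\ge72\overline T_{r,\gamma}$. In the call at level $\rho$ we have $\sigma=2\rho$, so Lemma 7 applies at level $(5+2\gamma)\rho\le r$. That call gives the candidate $S^\star$ with probability at least $1-1/(2p)$.

Consider the pairwise call on $S^\star$. On $\mathcal E_1$, a failing pair $(i,j)$ and (7) show that the proposed vector satisfies $x_i-x_j\ge\mu_i-\mu_j$. Applying (6) to $\mu-x\in\mathcal M_{\varepsilon+2\rho}\subseteq\mathcal M_r$ gives $\|x\|^2_{n^r}\ge2$. By Lemmas 4 and 5, this call returns with probability at least $1-1/(2p)$.

Phase $p$ therefore fails with probability at most $1/p$. Steps 2 to 4 apply as before, now with $O(mK)$ linear programs per round. ∎

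### B.6 Proof of Corollary 1

Necessity follows from Theorem 1 with $\alpha=1$ and $\beta=1/2$, and from Theorem 2.

For sufficiency, let $r\ge r_0:=2\varepsilon+3\rho$, and note that $r_0\ge2\sigma$. On an $r$-easy instance, $T_{r_0}(\mu)\le\ell(K)$. Set
$$s_0=\sqrt{2/T_{r_0}(\mu)},\qquad\gamma=\min\{1,\ s_0/\|\mu\|_\infty\},\qquad r_1=r_0+\gamma\sigma\le(1+\gamma/2)\,r_0 .$$
Let $\omega$ be an optimal distribution at level $r_0$. If $\lambda\in\Lambda_{r_1}$, then $(r_0/r_1)\lambda\in\Lambda_{r_0}$, and so
$$s_0\le\Big\|\mu-\frac{r_0}{r_1}\lambda\Big\|_\omega\le\|\mu-\lambda\|_\omega+\frac\gamma2\|\mu\|_\infty\le\|\mu-\lambda\|_\omega+\frac{s_0}2 .$$
It follows that $T_{r_1}(\mu)\le4\ell(K)$. Moreover $\gamma^{-2}\le1+\ell(K)^3$ and $\Delta\ge\varepsilon$. Hence $\overline T_{r_1,\gamma}=K^{o(1)}$, and Theorem 3 gives both upper bounds. ∎
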